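# Non-Gaussian noise can make the Robbins–Monro algorithm for NAR processes with Markov switching inconsistent

Claude

*Autonomous unpublished manuscript*

**Abstract.** The restoration-estimation algorithm of Fermín, Ríos and Rodríguez estimates the regression functions of an autoregression with hidden Markov switching. It alternates a simulation of the regimes with a kernel least-squares step, and its consistency has been stated for general noise. We give counterexamples for every non-Gaussian centred noise that has five moments and a positive $C^2$ density whose logarithm has bounded second derivative. For three or more regimes and almost every transition matrix, there is a nonempty open set of regression functions for which, with probability tending to one, the iterates converge to no limit whose fitted values and transition matrix are near the true ones. This holds even if the noise density and the transition matrix are known and the algorithm starts at the truth. Two regimes suffice if the density is not unimodal about its mean. The proof rests on a finite-dimensional instability criterion, which Gaussian noise never satisfies.

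## 1. Introduction

Autoregressions driven by an unobserved Markov chain have been a standard model for series that alternate between several behaviours since Hamilton (1989) [11]. The nonlinear version, the MS-NAR process, is
$$Y_k=r_{X_k}(Y_{k-1})+e_k. \tag{1.1}$$
Here $X$ is a Markov chain on $\{1,\dots,m\}$ with transition matrix $A=(a_{ij})$, and the $e_k$ are i.i.d. with density $\Phi$ and independent of $X$. For parametric regression functions, maximum likelihood is studied in Douc *et al.* (2004) [6]. For unknown functions and independent regimes, Franke *et al.* (2011) [10] use a kernel version of EM.

Fermín, Ríos and Rodríguez (2014) [8] proposed a recursive estimator for the nonparametric model (1.1). At iteration $t$, the regimes are drawn from their conditional law under the current estimate. The estimate $\theta^t$ then takes a Robbins–Monro step on a locally weighted least-squares contrast. They state that
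$$\lim_{n\to\infty}\lim_{t\to\infty}\theta^t_i(y)=r_i(y)\quad\text{a.s.},\tag{1.2}$$
with no restriction on the shape of $\Phi$. Their sequel (2026) [9] repeats this statement and builds a central limit theorem on the convergence of the iterates. The simulations in both papers use Gaussian noise.

The method is related to the EM-like algorithms of Elashoff and Ryan (2004) [7], Bordes *et al.* (2007) [3] and Benaglia *et al.* (2009) [2], in which an estimating equation replaces the maximization step. Such algorithms are known to lack the ascent property of EM. This alone does not make them fail, since the estimating equation is unbiased at the true parameter. We know of no earlier inconsistency result for the algorithm of [8].

We ask for which noises this algorithm can be consistent in all models. Within the class of smooth densities described in the abstract, no noise other than the Gaussian has this property. We measure the error on the fitted values and the transition matrix. The result also rules out (1.2), together with consistency of the transition matrix, for limits that are locally bounded in probability.

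The first part of the work reduces the question to two $m\times m$ matrices $D(y)$ and $J(y)$. Under a condition on their spectra, every equilibrium near the truth has at least of order $1/h$ unstable directions, where $h$ is the bandwidth, and the algorithm avoids all these equilibria. The Jacobian is a non-normal matrix of growing size, so approximate eigenvectors do not locate its spectrum. We compare determinants instead.

The second part constructs models satisfying the condition. In an autoregression, what $Y_{k+1}$ reveals about $X_k$ depends on where $Y_k$ falls. We use this to amplify any difference between the residual $x$ and the score $-\Phi'(x)/\Phi(x)$. Three regimes always suffice, and for some non-Gaussian noises the condition cannot be met with two.

We do not prove consistency in the Gaussian case, and we do not study time averages of trajectories that fail to converge.

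Section 2 gives the assumptions and some properties of the model. Section 3 contains the criterion and the construction, and Section 4 gives examples. The technical proofs are in Appendix A.

## 2. Preliminary

Throughout, $m\ge2$, and $c,C$ are positive constants that may change from line to line. We write $\|\cdot\|_2$ for the Hilbert–Schmidt norm. The real parts of the eigenvalues of a matrix $B$, with multiplicity, are $\lambda_1(B)\ge\lambda_2(B)\ge\cdots$.

### 2.1. The model and the noise

We assume the following conditions.

- **E1** All $a_{ij}$ are positive. The invariant law is $\mu$.
- **E2** $r=(r_1,\dots,r_m)$ belongs to $C_b(\mathbb R)^m$, which carries the supremum norm.
- **N1** $\Phi$ is positive and $C^2$, and $\ell=-\Phi'/\Phi$ has a bounded derivative.
- **N2** $\mathbb Ee_1=0$ and $\mathbb E|e_1|^5<\infty$.

With $c_\ell=\|\ell'\|_\infty$, condition N1 gives
$$|\log\Phi(x-t)-\log\Phi(x)-t\ell(x)|\le c_\ell t^2/2. \tag{2.1}$$
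Hence $\Phi(x)\le C\int_{x-1}^{x+1}\Phi$, so $\Phi$ is bounded and vanishes at infinity. Taking $t=\ell(x)/c_\ell$ in (2.1), integrating the exponential of (2.1), and integrating by parts give respectively
$$\ell^2\le 2c_\ell\log(\|\Phi\|_\infty/\Phi),\qquad \mathbb Ee^{t\ell(e_1)}\le e^{c_\ell t^2/2},\qquad \mathbb E\,e_1\ell(e_1)=1. \tag{2.2}$$

The chain $(X_k,Y_k)$ satisfies Doeblin's condition, locally uniformly in $(A,r)$. It is therefore uniformly ergodic and geometrically $\phi$-mixing. We work with its stationary version indexed by $\mathbb Z$, and we observe $Y_{0:n}$. The density $p(y)=\mathbb E\,\Phi(y-r_{X_0}(Y_{-1}))$ of $Y_0$ is positive, continuous and bounded. We put
$$y_k=Y_{k-1},\qquad e_{ki}=Y_k-r_i(y_k).$$

### 2.2. Conditional law of the regimes

Consider a law on paths $x_{1:n}$ proportional to
$$\pi_{x_1}\prod_{k=2}^n a'_{x_{k-1}x_k}\prod_{k=1}^n g_k(x_k), \tag{2.3}$$
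with all factors positive. Let $w_{ki}$ be the probability that $x_k=i$, and let $\Gamma_{ki,lj}=\operatorname{cov}(\mathbb 1_i(x_k),\mathbb 1_j(x_l))$.

**Lemma 2.1.** *There are $\rho\in(0,1)$ and $C$, depending only on $m$, $\pi$ and an upper bound for $\max a'_{ij}/\min a'_{ij}$, with the following properties.*

*i) If $0\le f\le1$ depends only on coordinates lying on one side of $k$ at distance at least $d$, then $|\operatorname{cov}(\mathbb 1_i(x_k),f)|\le w_{ki}\rho^d$. In particular $|\Gamma_{ki,lj}|\le\sqrt{w_{ki}w_{lj}}\,\rho^{|k-l|}$.*

*ii) Changing the factors outside $[k-T,l+T]$ changes the law of $x_{k:l}$ by at most $2\rho^T$ in total variation.*

*iii) $w_{ki}/w_{kj}\le Cg_k(i)/g_k(j)$.*

Parts i) and ii) are the usual forgetting property: in both directions of time, (2.3) is a Markov chain with Dobrushin coefficients at most $1-\min a'_{ij}/\max a'_{ij}$. See [6] and [5, Section 4.3]. Part iii) follows by changing the single coordinate $x_k$.

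We write $\bar w_{ki}$ and $\bar\Gamma_{ki,lj}$ for the same quantities under the true conditional law of $X$ given the whole sequence $Y$. By ii), they are uniform limits of continuous functions of finitely many coordinates of $Y$.

### 2.3. Local matrices

Let $Y^y$ be the trajectory obtained by replacing $Y_0$ with $y$ and running (1.1) for $k\ge1$ with the same $X$ and $e$. For a functional $\xi$, put
$$\langle\xi\rangle(y)=\mathbb E\big[\Phi(y-r_{X_0}(Y_{-1}))\,\xi(X,Y^y)\big]. \tag{2.4}$$
This is a version of $p(y)\mathbb E(\xi\mid Y_0=y)$. Define
$$D(y)=\operatorname{diag}\big(\langle\bar w_{1i}\rangle(y)\big),\qquad J_{ij}(y)=\big\langle\bar w_{1i}\bar w_{1j}\,e_{1i}\,\ell(e_{1j})\big\rangle(y),\qquad M=D-J.$$

**Lemma 2.2.** *The matrices $D$ and $J$ are jointly continuous in $(y,A,r)$. They satisfy $\|D(y)\|_2+\|J(y)\|_2\le Cp(y)$, where $C$ depends only on $\Phi$, $m$ and an upper bound for $\max_{i,j}\|r_i-r_j\|_\infty$. Moreover $M_{ij}=\langle e_{1i}\bar\Gamma_{1i,1j}\ell(e_{1j})\rangle$.*

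### 2.4. Kernel and bandwidth

- **B1** $K$ is a continuous even probability density supported in $[-1,1]$, with $K(0)>0$.
- **S1** $h=h_n\to0$ and $nh/\log n\to\infty$.

For an integer $q\ge1$, the *bins* are the intervals $I_b=[bh/q,(b+1)h/q)$, $b\in\mathbb Z$. For $y\in I_b$ put
$$\mathcal H_q[\xi](y)=\frac q{nh}\sum_{k=1}^n\xi_k\mathbb 1_{I_b}(y_k).$$

**Lemma 2.3.** *For fixed $q,j\ge1$, the following hold in probability.*

*i) $n^{-1}\sum_{k=0}^n|Y_k|^5\to\mathbb E|Y_0|^5$ and $\|\mathcal H_q[1]-p\|_\infty\to0$.*

*ii) If the $\xi_k$ are the shifts of a square-integrable functional $\xi_1$ of $Y$, then $\mathcal H_q[\xi]\to\langle\xi_1\rangle$ in $L^2(\mathbb R)$.*

*iii) The number of pairs $k,l\le n$ with $|y_k-y_l|\le2h$ and $|y_{k+j}-y_{l+j}|\le2h$ is $o(n^2h)$.*

Lemmas 2.2 and 2.3 are proved in Appendix A.

## 3. Main results

Conditions E1–E2, N1–N2, B1 and S1 are in force throughout this section.

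### 3.1. The restoration-estimation algorithm

Fix a positive probability vector $\pi$ and gains $0<\gamma_t\le1$ with $\sum\gamma_t=\infty$ and $\sum\gamma_t^2<\infty$. For $\psi=(\theta,A')$, write $\theta_{ki}=\theta_i(y_k)$. Let $P_\psi$ be the law (2.3) with $g_k(i)=\Phi(Y_k-\theta_{ki})$. Let $n_{ij}(x)$ count the transitions from $i$ to $j$ in the path $x$, and let $n_i=\sum_jn_{ij}$.

**Step 0.** Choose any $\theta^0$ and any positive stochastic matrix $A^0$. They may depend on the data and on the true parameter.

**Step R.** Draw $X^t_{1:n}$ from $P_{\psi^{t-1}}$.

**Step E.** For all $y$ and $i$, set
$$\theta^t_i(y)=\theta^{t-1}_i(y)+\frac{\gamma_t}{nh}\sum_{k=1}^nK\Big(\frac{y-y_k}h\Big)\mathbb 1_i(X^t_k)\big(Y_k-\theta_i^{t-1}(y)\big). \tag{3.1}$$
If $A$ is known, keep $A^t=A$ for all $t\ge0$. Otherwise set
$$a^t_{ij}=a^{t-1}_{ij}+\frac{\gamma_t}n\big(n_{ij}(X^t)-a^{t-1}_{ij}n_i(X^t)\big).\tag{3.2}$$

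Up to a constant factor in the gains, (3.1) is the update of [8, 9]. Our results cover both treatments of $A$.

**Remark 3.1.** In [8, 9], $A^t$ is instead reset to the transition frequencies of $X^t$. With that rule, whatever the noise, $\psi^t$ almost surely has no limit with a positive matrix. Indeed, near such a limit the constant path $x\equiv1$ would be drawn infinitely often, and it gives $a^t_{12}=0$. Rule (3.2) removes this trivial obstruction.

Step R uses $\theta$ only through the fitted values $\theta_{ki}$. We therefore regard $\psi$ as a point of $\mathbb R^{nm}\times(0,\infty)^{m^2}$, or of $\mathbb R^{nm}$ when $A$ is known. The recursion reads
$$\psi^t=\psi^{t-1}+\gamma_t\,\Xi(\psi^{t-1},X^t).$$
Its mean field $H(\psi)=E_\psi\,\Xi(\psi,\cdot)$ is $C^2$, and a zero of $H$ is an *equilibrium*. Differentiating the finite sum defining $H$ gives
$$\nabla H=-D_n+S_n,\qquad S_n=\operatorname{cov}_\psi\big(\Xi,\nabla_\psi\log P_\psi\big),\tag{3.3}$$
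where $D_n$ is diagonal and nonnegative. With $K_{sk}=(nh)^{-1}K((y_s-y_k)/h)$, the entries in the $\theta$ coordinates are
$$(D_n)_{si}=\sum_kK_{sk}w_{ki},\qquad (S_n)_{si,lj}=\sum_kK_{sk}(Y_k-\theta_{si})\,\Gamma_{ki,lj}\,\ell(Y_l-\theta_{lj}).$$

Formula (3.3) is the analogue of the missing information identity of Louis (1982) [13]. The analysis in [8, 9] treats $H$ as the gradient of a fixed quadratic function. This accounts for $D_n$ but not for $S_n$, which comes from the dependence of Step R on the current iterate.

### 3.2. A criterion for inconsistency

For $\kappa\in[-1,1]$, put
$$L(y,\kappa)=-D(y)+\kappa M(y)=-(1-\kappa)D(y)-\kappa J(y).$$
The parameter $\kappa$ represents an eigenvalue of the kernel smoother. Our condition is:

- **U** $\quad\displaystyle\sup_{y,\kappa}\lambda_2(L(y,\kappa))<\sup_y\lambda_1(-J(y))$.

By Lemma 2.2, $L(y,\kappa)\to0$ as $|y|\to\infty$, locally uniformly in $(A,r)$. Thus the left side is nonnegative, and U is an open condition on $(A,r)$. It is also invariant under relabelling of the regimes, so the conclusions below hold for every labelling.

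We measure the error of $\psi=(\theta,A')$ by
$$d_n(\psi)=\max_{i,j}|a'_{ij}-a_{ij}|+\frac1n\sum_{k=1}^n\min\{1,|\theta(y_k)-r(y_k)|\}.$$
This is a weak loss. The second term tends to zero for any estimator that is uniformly consistent on compact sets.

**Proposition 3.1.** *Under U, there are $\varepsilon,c>0$ and events $\mathcal E_n$ determined by $Y$, with $\mathbb P(\mathcal E_n)\to1$, on which the following holds. At every equilibrium $\psi$ with $d_n(\psi)\le\varepsilon$, the matrix $\nabla H(\psi)$ has at least $c/h$ eigenvalues with real part larger than $c$.*

**Lemma 3.1.** *Fix the data. Almost surely, if $\psi^t$ converges to a point $\psi$ with a positive matrix, then $\psi$ is an equilibrium and $\lambda_1(\nabla H(\psi))\le0$.*

Both are proved in Appendix A.

**Theorem 3.1.** *Under U, there is $\varepsilon>0$ such that, for all initial values and all gains as in Section 3.1,*
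$$\mathbb P\big(\psi^t\text{ converges as }t\to\infty\text{ to some }\psi\text{ with }d_n(\psi)\le\varepsilon\big)\longrightarrow0\qquad(n\to\infty).$$

*Proof.* Take $\varepsilon<\min a_{ij}$ in Proposition 3.1, so that every such limit has a positive matrix. By Lemma 3.1, the limit is almost surely an equilibrium with no unstable eigenvalue. On $\mathcal E_n$ there is no such equilibrium. ∎

The pointwise form, also proved in Appendix A, is as follows.

**Corollary 3.1.** *Under U, the following three statements cannot all hold.*

*a) With probability tending to one, $A^t$ converges to some $\hat A_n$ and $\theta^t(y)$ converges for every $y$ to some $\hat r_n(y)$.*

*b) $\sup_{|y|\le q}|\hat r_n(y)|$ is bounded in probability for each $q$.*

*c) $\hat A_n\to A$ in probability, and $\hat r_n(y)\to r(y)$ in probability for almost every $y$.*

### 3.3. Counterexamples for non-Gaussian noise

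**Theorem 3.2.** *Let $\Phi$ be a non-Gaussian density satisfying N1–N2, and let $A$ satisfy E1. Assume one of the following.*

*i) $x\ell(x)<0$ for some $x$, and the rows of $A$ are not all equal.*

*ii) $A$ is invertible and one of its columns contains three distinct values.*

*Then U, and hence the conclusions of Theorem 3.1 and Corollary 3.1, hold for all $r$ in a nonempty open subset of $C_b(\mathbb R)^m$.*

The first condition in i) says that $\Phi$ is not unimodal about its mean. Condition ii) holds for almost every $A$ when $m\ge3$.

*Proof.* Since U is open, one example suffices. After relabelling, $v_i=a_{i1}$ is a nonconstant column, with three distinct values in case ii).

*Step 1: reduction to two consecutive observations.* Let $y_*$ maximize $\Phi$. Take continuous functions $\chi_1,\chi_2:\mathbb R\to[0,1]$ supported in $[-1,1]$, with $\chi_2(0)=1$ and $\chi_1=1$ on the support of $\chi_2$. Given $\delta\ge0$ and a continuous compactly supported $u:\mathbb R\to\mathbb R^m$, put
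$$r_i^R(y)=R\,\chi_1(R(y-y_*))+\delta v_i\,\chi_2(R(y-y_*))+u_i(y-R).\tag{3.4}$$
A visit very near $y_*$ sends the process near $R$. There $u$ determines, as a function of the landing point, what the next observation reveals.

For $x_0\in\mathbb R$ and $t\in[0,1]$, define
$$p_i(x,x')=\mu_i\Phi(x-t\delta v_i)\sum_ja_{ij}\Phi\big(x'-u_j(x+x_0)\big),\qquad \bar p=\sum_ip_i,$$
$$\alpha_i=(x-t\delta v_i)\,p_i,\qquad\beta_i=\ell(x-t\delta v_i)\,p_i,\qquad\mathcal J(x_0,t)=\iint\frac{\alpha\beta^{\mathsf T}}{\bar p}\,dx\,dx'.$$
Put $\mathcal D=\operatorname{diag}(\mu)$, $x_0(y)=R\chi_1(R(y-y_*))-R$ and $t(y)=\chi_2(R(y-y_*))$. We claim that, uniformly in $y$ as $R\to\infty$,
$$D(y)=\Phi(y)\mathcal D+o(1),\qquad J(y)=\Phi(y)\mathcal J(x_0(y),t(y))+o(1).\tag{3.5}$$

Let $I=[y_*-1/R,y_*+1/R]$ and $I'=R+\operatorname{supp}u$. From any state, the next value lies in $I$ with probability $O(1/R)$. From any state outside $I$, it lies in $I'$ with probability $o(1)$. Hence $\mathbb P(Y_k\in I\cup I')\to0$ and $\|p-\Phi\|_\infty\to0$. For $y\in I'$, both sides of (3.5) then tend to zero by Lemma 2.2.

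Now take $y\notin I'$ and fix $T$. With probability tending to one uniformly in $y$, we have $Y^y_1\notin I$, and $Y_k^y\notin I\cup I'$ for $-T\le k\le-1$ and $2\le k\le T$. On this event the weight in (2.4) equals $\Phi(y)$. Moreover, among the times $-T+1,\dots,T+1$, only the emission factors at times 1 and 2 depend on the regime. Lemma 2.1 ii) gives
$$\bar w_{1i}=(p_i/\bar p)(x,x')+O(\rho^T),\qquad x=t\delta v_{X_1}+e_1,\quad x'=u_{X_2}(x+x_0)+e_2.$$
The pair $(x,x')$ has density $\bar p$, and the integrands in (2.4) are bounded by $C(1+e_1^2)$ uniformly in $R$. Letting $R\to\infty$ and then $T\to\infty$ proves (3.5).

For every $y$, either $t(y)=0$ or $x_0(y)=0$. At $y_*$ we have $(x_0,t)=(0,1)$. Put $\mathcal L=-(1-\kappa)\mathcal D-\kappa\mathcal J(x_0,t)$. Since $\Phi\le\Phi(y_*)$, condition U holds for large $R$ as soon as
$$\max\Big\{0,\ \sup_{x_0t=0,\ |\kappa|\le1}\lambda_2(\mathcal L)\Big\}<\lambda_1(-\mathcal J(0,1)).\tag{3.6}$$

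*Step 2: case i).* Take $\delta=0$ and $u=(\eta,0,\dots,0)$, where $\eta\not\equiv0$ is supported in $\{x\ell(x)<0\}$. Put
$$g=\Phi(x'-\eta(x+x_0))-\Phi(x'),\qquad \nu_i=\mu_i\Big(v_i-\sum_j\mu_jv_j\Big).$$
Then $p_i=\mu_i\bar p+\nu_i\Phi(x)g$. Since $\int g\,dx'=0$, (2.2) gives
$$\mathcal J=\mu\mu^{\mathsf T}+\nu\nu^{\mathsf T}\iint x\ell(x)\frac{\Phi(x)^2g^2}{\bar p}\,dx\,dx'.$$
At $x_0=0$ the integral is negative. The vectors $\mu$ and $\nu$ are linearly independent, so $\mathcal J(0,1)$ has a negative eigenvalue.

On the other hand, $0\preceq\mu\mu^{\mathsf T}\preceq\mathcal D$. Each $\mathcal L$ is therefore a symmetric perturbation, of rank at most one, of a negative semidefinite matrix. Thus $\lambda_2(\mathcal L)\le0$, and (3.6) holds.

*Step 3: the choice of $u$ in case ii).* By Step 2 we may assume $x\ell(x)\ge0$ everywhere. Put $F(x)=x\Phi(x)$ and $G=-\Phi'$. On the open set $O=\{x\ell(x)>0\}$, let
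$$\varphi=\frac12\Big(\frac{F'}F-\frac{G'}G\Big)=\frac12\Big(\log\frac x{\ell(x)}\Big)'.$$

The function $\varphi$ is not constant on $O$. Otherwise $\ell(x)=Cxe^{-2\varphi x}$ on each component of $O$, so a finite endpoint of a component can only be $0$. As $\Phi$ vanishes at $\pm\infty$, the set $O$ meets both half-lines, and so $O=\mathbb R\setminus\{0\}$. Differentiability at $0$ makes the two constants $C$ equal, and boundedness of $\ell'$ forces $\varphi=0$. Then $\Phi$ would be Gaussian.

Choose a continuous $\eta$, compactly supported in $O$, such that $\varphi$ is not constant on $\{\eta\ne0\}$. Set
$$\tilde\eta=\frac\eta2\Big(\frac{F'}F+\frac{G'}G\Big),\qquad \sigma=A^{-1}(v_i^2)_{i\le m},\qquad u_j=\epsilon\eta\,\mathbb 1_{\{j=1\}}+\epsilon\delta\,\tilde\eta\,\sigma_j,$$
with $\epsilon$ and $\delta$ small.

When $t=0$, we have $\mathcal J_{ij}=\iint x\ell(x)p_ip_j/\bar p$. Cauchy–Schwarz gives $0\preceq\mathcal J\preceq\mathcal D$, so $\mathcal L\preceq0$. It remains to treat $x_0=0$.

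With products of vectors taken entrywise,
$$\alpha|_{\delta=0}=\mu\,F(x)\Phi(x')+\mu v\,F(x)\big[\Phi(x'-\epsilon\eta(x))-\Phi(x')\big],$$
$$\partial_\delta\alpha|_{\delta=0}=-t\,\mu v\,F'(x)\Phi(x')+\epsilon\,\mu v^2\,(\tilde\eta F-t\eta F')(x)\,G(x')+o(\epsilon).$$
The same formulas hold for $\beta$, with $G$ in place of $F$.

The vectors $\mu,\mu v,\mu v^2$ are linearly independent. Apply Gram–Schmidt to them, with normalizing lengths $s_1,s_2,s_3>0$, and complete to an orthonormal basis $\mathsf e_1,\dots,\mathsf e_m$. We now work in this basis. Put $\tau=\epsilon\delta$ and $\Delta=\operatorname{diag}(1,\epsilon,\tau,\dots,\tau)$. As first $\delta\to0$ and then $\epsilon\to0$,
$$\Delta^{-1}\alpha\to\big(s_1F(x)\Phi(x'),\ s_2(\eta F)(x)G(x'),\ s_3(\tilde\eta F-t\eta F')(x)G(x'),\ 0,\dots,0\big),$$
and likewise for $\beta$.

Both limits may be passed under the integral, uniformly in $t$. Indeed, let $W=\exp(C|\ell(x)|+C|\ell(x')|)$. By (2.1) and the mean value theorem, in each of the two limits the vectors are dominated by a multiple of $(1+|x|)W\Phi(x)\Phi(x')$, while $\bar p\ge cW^{-1}\Phi(x)\Phi(x')$. The resulting bound is integrable by N2 and (2.2).

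Using $\int G=0$, we can therefore choose $\delta=\delta(\epsilon)\le\epsilon$ so that, uniformly in $t$ as $\epsilon\to0$,
$$\Sigma_\epsilon:=\Delta^{-1}\mathcal J(0,t)\Delta^{-1}\to\operatorname{diag}\big(s_1^2,\ \Theta(t),\ 0\big),\tag{3.7}$$
where
$$\Theta(t)=\mathbb E\ell(e_1)^2\int\begin{pmatrix}s_2\eta F\\ s_3(\tilde\eta F-t\eta F')\end{pmatrix}\begin{pmatrix}s_2\eta G\\ s_3(\tilde\eta G-t\eta G')\end{pmatrix}^{\!\mathsf T}\frac{dx}{\Phi}.$$
The entry $\Theta_{11}$ is positive and independent of $t$. Our choice of $\tilde\eta$ gives $\tilde\eta F-\eta F'=-\varphi\eta F$ and $\tilde\eta G-\eta G'=\varphi\eta G$. With the positive measure $d\nu=\eta^2x\ell\Phi\,dx$, we obtain
$$\det\Theta(1)=\big(s_2s_3\,\mathbb E\ell(e_1)^2\big)^2\Big[\Big(\int\varphi\,d\nu\Big)^2-\int d\nu\int\varphi^2d\nu\Big]<0.\tag{3.8}$$

*Step 4: verification of (3.6).* Let $\lambda$ be an eigenvalue of $\mathcal L$ with $\operatorname{Re}\lambda\ge0$ and unit eigenvector $\zeta$. Since $\mathcal J\to\mu\mu^{\mathsf T}$, we must have $\kappa\ge1/2$ for small $\epsilon$. Now
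$$\lambda=-(1-\kappa)\,\zeta^*\mathcal D\zeta-\kappa\,(\Delta\zeta)^*\Sigma_\epsilon(\Delta\zeta).$$
Put $\xi=|\zeta_1|^2+\epsilon^2|\zeta_2|^2$. By (3.7), the last quadratic form has real part at least $c\xi-C\tau^2$ and modulus at most $C(\xi+\tau^2)$. It follows that $1-\kappa$, $\xi$ and $|\lambda|$ are all $O(\tau^2)$.

Take any sequence with $\epsilon\to0$, $t\to t_0$ and $(1-\kappa)/\tau^2\to k\in[0,\infty)$. Let $\mathcal D_*$ be the compression of $\mathcal D$ to the span of $\mathsf e_3,\dots,\mathsf e_m$. By (3.7) and a Schur complement, locally uniformly in $z$,
$$\frac{\det(\tau^2z-\mathcal L)}{(\det\Delta)^2}\to s_1^2\,\Theta_{11}\det\Big(z+k\mathcal D_*+\frac{\det\Theta(t_0)}{\Theta_{11}}\,\mathsf e_3\mathsf e_3^{\mathsf T}\Big).$$
The roots of the limit are real, and at most one of them, with multiplicity, is positive. Hurwitz's theorem gives $\sup_{t,\kappa}\lambda_2(\mathcal L)\le o(\tau^2)$. For $t_0=1$ and $k=0$ there is a positive root by (3.8), so $\lambda_1(-\mathcal J(0,1))\ge c\tau^2$. Thus (3.6) holds for small $\epsilon$. ∎

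**Remark 3.2.** The failure is not caused by a lack of identifiability. Convolving (3.4) with a narrow Gaussian density and adding small distinct constants gives bounded, real-analytic, pairwise distinct functions that still satisfy U. When $A$ is invertible, these models meet the identifiability conditions I1–I4 of [9, Section 2.4].

The next result, proved in Appendix A, shows that for condition U the Gaussian exception is necessary and three regimes cannot in general be replaced by two.

**Proposition 3.2.** *Condition U fails for every $A$ and $r$ in each of the following cases.*

*i) $\Phi$ is Gaussian.*

*ii) $m=2$, $\Phi$ is even, and $\ell(x)=x\varrho(x)$ with $\|\varrho-1\|_\infty$ and $\|\varrho'\|_\infty$ smaller than a certain absolute constant.*

## 4. Examples

**Skewed noise.** For $0<\epsilon<1$, let $\phi$ be the density with score $\ell_\phi(x)=x-\epsilon\sqrt{1+x^2}$, and let $\Phi$ be its centred translate. This density is log-concave, and it is close to the Gaussian for small $\epsilon$. Since $\ell$ is strictly concave, Jensen's inequality gives $\ell(0)>\mathbb E\ell(e_1)=0$. So $x\ell(x)<0$ just to the left of $0$. Theorem 3.2 i) applies, for instance to the two-state matrix with diagonal entries $0.98$ used in the simulations of [8].

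**Symmetric unimodal noise.** Theorem 3.2 ii) covers the logistic law and the Student laws with more than five degrees of freedom. It also covers the density with score $x(1+\epsilon e^{-x^2})$. For this density and small $\epsilon>0$, Proposition 3.2 shows that three is the least number of regimes for which U can hold.

**Constant regression functions.** For some noises, the simplest possible model already satisfies U. Let $m=2$, $a_{ij}=1/2$, $r_1\equiv\delta$ and $r_2\equiv-\delta$, and let $\Phi$ be even. Then $D(y)=p(y)I/2$. With $F$ and $G$ as above, the eigenvalues of $J(y)/p(y)$ are
$$\frac18\int\frac{\big(F(x-\delta)\pm F(x+\delta)\big)\big(G(x-\delta)\pm G(x+\delta)\big)}{p(x)}\,dx.$$
By the domination used for (3.7), as $\delta\to0$ they equal $\frac12+o(1)$ and $\frac{\delta^2}2\big(\int F'G'/\Phi+o(1)\big)$. Integration by parts gives
$$\int F'G'/\Phi=\tfrac12\,\mathbb E\big[\ell(e_1)^2+e_1\ell(e_1)^3\big].$$
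Hence U holds for small $\delta>0$ whenever this expectation is negative.

It is negative for $\Phi(x)=\frac12\phi(x-T)+\frac12\phi(-x-T)$ with $T$ large and $\phi$ as in the first example. Condition N1 holds because the log-ratio of the two components grows quadratically at infinity. By Jensen's inequality, $\mathbb E\ell(e_1)^2$ and $\mathbb E\ell(e_1)^6$ are bounded in $T$. Also $\ell(T+x)\to\ell_\phi(x)$. Therefore
$$\frac{\mathbb E\,e_1\ell(e_1)^3}T=\int\Big(1+\frac xT\Big)\ell(T+x)^3\phi(x)\,dx\to\int\ell_\phi^3\,\phi=2\int\ell_\phi''\,\phi<0.$$

## Appendix A. Proof of technical results

### Proof of Lemma 2.2

In (2.4) we have $|e_{1i}|\le|e_1|+\max_{i,j}\|r_i-r_j\|_\infty$, and $e_1$ is independent of the weight. Since $|\ell(x)|\le C(1+|x|)$, the bound follows.

For continuity, compute $\bar w_1$ from $Y_{-T:T}$ only, and start the chain from a fixed state at time $-2T$. By Lemma 2.1 and uniform ergodicity, the error tends to zero as $T\to\infty$, uniformly in $y$ and locally uniformly in $(A,r)$. The truncated expressions are jointly continuous by dominated convergence.

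Finally, (2.2) gives
$$\langle\bar w_{1i}e_{1i}\ell(e_{1i})\rangle=\langle\mathbb 1_i(X_1)e_1\ell(e_1)\rangle=D_{ii}$$
almost everywhere, hence everywhere by continuity. Since $\bar\Gamma_{1i,1j}=\bar w_{1i}\mathbb 1_{\{i=j\}}-\bar w_{1i}\bar w_{1j}$, the formula for $M$ follows. ∎

### Proof of Lemma 2.3

The first limit is the ergodic theorem. Given $X$ and the past of $Y$, the variable $Y_k$ has density $\Phi(\cdot-r_{X_k}(Y_{k-1}))\le\|\Phi\|_\infty$. By Bernstein's inequality for martingales, the count of a bin differs from its compensator by more than $\eta nh$ with probability at most $2e^{-c_\eta nh}$. By S1 we may sum this over the bins meeting $[-n,n]$. The other bins are empty with probability tending to one. Moreover $n^{-1}\sum_k\Phi(y-r_{X_k}(Y_{k-1}))\to p(y)$ uniformly, by the ergodic theorem, equicontinuity and uniform decay at infinity. This proves i).

For ii), Cauchy–Schwarz gives
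$$\|\mathcal H_q[\xi]\|_{L^2}^2\le\|\mathcal H_q[1]\|_\infty\,\frac1n\sum_k\xi_k^2,\qquad\|\langle\xi_1\rangle\|_{L^2}^2\le\|p\|_\infty\,\mathbb E\xi_1^2.$$
So we may assume that $\xi_1$ is bounded and depends on finitely many coordinates. The mean of $\mathcal H_q[\xi]$ is the bin average of $\langle\xi_1\rangle$, which converges in $L^2$. By geometric $\phi$-mixing, the integrated variance is $O(q/(nh))$.

For iii), take $k<l$. Apply the bound on the conditional density first to $y_{l+j}$ and then to $y_l$. The expected number of pairs is at most $n+Cn^2h^2=o(n^2h)$. ∎

### Proof of Lemma 3.1

The escape argument is that of Pemantle [14], Brandière and Duflo [4], and Raimond and Tarrès [15]. We give it in full because our equilibria need not be isolated.

On the event of convergence, $\sum_t\gamma_t(\Xi-H)$ converges almost surely, by localization and $\sum\gamma_t^2<\infty$. Since $\sum\gamma_t=\infty$, the limit is a zero of $H$.

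Let $\psi^*$ be an equilibrium, and let $v^*\nabla H(\psi^*)=\lambda v^*$ with $v\ne0$ and $\operatorname{Re}\lambda>0$. If $v^*\Xi(\psi^*,x)$ vanished for every path $x$, then (3.3) would give $\lambda v^*=-v^*D_n$, which is impossible. So the simulation noise has a nonzero component in the unstable subspace.

Write $\psi-\psi^*=(\psi_+,\psi_-)$ along the unstable and centre-stable subspaces. A $C^2$ field has a locally invariant $C^2$ centre-stable manifold $\psi_+=g(\psi_-)$, with $g(0)=0$ and $\nabla g(0)=0$; see [18]. Put $\zeta=\psi_+-g(\psi_-)$. The function $(\nabla\zeta)H$ vanishes where $\zeta=0$. Hence it equals $B(\psi)\zeta$, where $B$ is continuous and $B(\psi^*)$ is the unstable block. For a suitable inner product, $B$ has positive definite symmetric part on a small open ball $\mathcal B$ around $\psi^*$. In particular, $\zeta=0$ at every equilibrium in $\mathcal B$.

For large $t$, while $\psi^{t-1}\in\mathcal B$, Taylor's formula gives
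$$\zeta_t=(I+\gamma_tB)\zeta_{t-1}+\gamma_t\xi_t+O(\gamma_t^2).$$
Here $\xi_t$ is a bounded martingale difference for the filtration $\mathcal F_t$ of the algorithm. If $\mathcal B$ is small enough, its conditional variance is bounded below, and
$$\mathbb E(|\zeta_t|^2\mid\mathcal F_{t-1})\ge|\zeta_{t-1}|^2+c\gamma_t^2,\qquad|\zeta_t|\ge|\zeta_{t-1}|+\gamma_t\xi'_t-C\gamma_t^2.\tag{A.1}$$
In the second inequality, $\xi'_t$ is the component of $\xi_t$ along $\zeta_{t-1}$, taken to be zero if $\zeta_{t-1}=0$.

Fix $t_0$. Let $\mathcal C$ be the event that $\psi^u\in\mathcal B$ for all $u\ge t_0$ and $\zeta_u\to0$. For large $t\ge t_0$, put $\sigma^2=\sum_{u>t}\gamma_u^2$. Let $\tau$ be the first $u\ge t$ with $\psi^u\notin\mathcal B$ or $|\zeta_u|\ge N\sigma$. If the constant $N$ is large, the second inequality in (A.1) and Kolmogorov's inequality give $\mathbb P(\mathcal C\mid\mathcal F_\tau)\le1/2$ on $\{\tau<\infty\}$.

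Put $P_t=\mathbb P(\tau=\infty,\ \zeta_u\to0\mid\mathcal F_t)$. On $\{\tau>t\}$ we have $|\zeta_{u\wedge\tau}|\le C_N\sigma$, because $\gamma_u\le\sigma$. The first inequality in (A.1) gives
$$c\sigma^2P_t\le\limsup_u\mathbb E(|\zeta_{u\wedge\tau}|^2\mid\mathcal F_t)\le C_N^2\sigma^2(1-P_t).$$
Thus $\mathbb P(\mathcal C\mid\mathcal F_t)\le(1+P_t)/2\le1-c'$ for all large $t$. Lévy's zero-one law gives $\mathbb P(\mathcal C)=0$. Countably many balls $\mathcal B$ cover the unstable equilibria, which completes the proof. ∎

### Two auxiliary lemmas

The loss $d_n$ allows $\theta$ to be arbitrarily large at a small fraction of the design points. At an equilibrium, the following bound controls those points.

**Lemma A.1.** *Suppose that $n^{-1}\sum_k|Y_k|^5$, $\|\mathcal H_1[1]\|_\infty$ and $\max a'_{ij}/\min a'_{ij}$ are bounded. Then at an equilibrium, for each $i$,*
$$\frac1n\sum_{s,k}K_{sk}w_{ki}|Y_k-\theta_{si}|^5+\frac1n\sum_lw_{li}|\ell(Y_l-\theta_{li})|^5\le C.$$

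*Proof.* The value $\theta_{si}$ is the mean of the $Y_k$ with weights $K_{sk}w_{ki}$. Jensen's inequality and $\sum_sK_{sk}\le C$ bound the first sum.

For each $l$, choose $j$ with $\sum_kK_{lk}w_{kj}\ge m^{-1}\sum_kK_{lk}$, and put $\theta^\circ_l=\theta_{lj}$. Then
$$|\theta_l^\circ|^5\le m\sum_k\frac{K_{lk}}{\sum_{k'}K_{lk'}}|Y_k|^5.$$
We use a covering argument in the manner of Stone [16]. Choose $\eta>0$ with $K\ge c$ on $[-\eta,\eta]$, and cover $[y_k-h,y_k+h]$ by $O(1/\eta)$ intervals of length $\eta h$. The points $y_l$ in one interval contribute at most $C$ to $\sum_l(K_{lk}/\sum_{k'}K_{lk'})$. Hence $n^{-1}\sum_l|\theta^\circ_l|^5\le C$.

Let $V$ and $V^\circ$ be the values of $\log(\|\Phi\|_\infty/\Phi)$ at $Y_l-\theta_{li}$ and $Y_l-\theta_l^\circ$. Lemma 2.1 iii), (2.1) and (2.2) give
$$w_{li}|\ell(Y_l-\theta_{li})|^5\le C\min\{1,e^{V^\circ-V}\}V^{5/2}\le C(1+V^\circ)^{5/2}\le C(1+|Y_l|^5+|\theta^\circ_l|^5).$$
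Summing over $l$ completes the proof. ∎

The next lemma replaces an eigenvalue perturbation bound. For perturbations of Hermitian matrices, a result of the same kind is due to Barbarino and Serra-Capizzano [1]. The use of logarithmic potentials to count eigenvalues is classical.

Given $0<z_1<z_2<R_0$, consider the connected open subsets of the Riemann sphere
$$\Omega=\hat{\mathbb C}\setminus\{|z|\le R_0,\ \operatorname{Re}z\le z_1\},\qquad\Omega'=\Omega\setminus(z_1,R_0].$$

**Lemma A.2.** *Let $Z_n$ and $Z_n^0$ be holomorphic square-matrix functions on $\Omega$, of equal size and vanishing at $\infty$. Assume that*

- *$h\|Z^0_n\|_2^2=O(1)$ and $h\|Z_n-Z_n^0\|_2^2\to0$, locally uniformly on $\Omega$;*
- *$\|(I-Z_n^0)^{-1}\|_{\rm op}=O(1)$, locally uniformly on $\Omega'$.*

*If $\det(I-Z_n^0)$ has at least $c/h$ zeros in $[z_2,R_0]$, then $\det(I-Z_n)$ has at least $(c-o(1))/h$ zeros in $\{\operatorname{Re}z>z_1\}$.*

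*Proof.* Put $\Lambda(Z)=\log|\det(I-Z)|+\operatorname{Re}\operatorname{tr}Z$. The inequality $\log|1-\lambda|+\operatorname{Re}\lambda\le|\lambda|^2/2$ and Schur's inequality give $\Lambda(Z)\le\|Z\|_2^2/2$. So $v_n=h\Lambda(Z_n)$ and $v_n^0=h\Lambda(Z_n^0)$ are subharmonic on $\Omega$, locally uniformly bounded above, and zero at $\infty$.

On $\Omega'$, put $E_n=(I-Z_n^0)^{-1}(Z_n-Z_n^0)$. There the function
$$v_n-v_n^0=h\Lambda(E_n)-h\operatorname{Re}\operatorname{tr}(Z_n^0E_n)$$
is subharmonic and at most $o(1)$, locally uniformly.

We use the following theorem [12, Theorem 4.1.9], in the coordinate $1/z$. A sequence of subharmonic functions on a domain, locally uniformly bounded above, either tends to $-\infty$ locally uniformly or has a subsequence converging in $L^1_{\rm loc}$ to a subharmonic function. That limit dominates the pointwise upper limit of the subsequence.

The value at $\infty$ excludes the first alternative for all three sequences. Any limit of $v_n-v_n^0$ on $\Omega'$ is nonpositive and vanishes at $\infty$, so it is zero by the maximum principle. Both $v_n$ and $v_n^0$ are relatively compact in $L^1_{\rm loc}(\Omega)$, and $\Omega\setminus\Omega'$ has zero area. Hence $v_n-v_n^0\to0$ in $L^1_{\rm loc}(\Omega)$.

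The Laplacians of $v_n$ and $v_n^0$ are $2\pi h$ times the counting measures of the zeros. Test them against a smooth function with values in $[0,1]$, equal to one on $[z_2,R_0]$ and compactly supported in $\{\operatorname{Re}z>z_1\}$. ∎

### Proof of Proposition 3.1

We need Lemma 2.3 for all $q$ and $j$, and for the functionals $\bar w_{ki}$ and $g_k=(e_{ki}\bar\Gamma_{ki,kj}\ell(e_{kj}))_{i,j}$. These are countably many limits in probability. So there are events $\mathcal E_n$ with $\mathbb P(\mathcal E_n)\to1$ such that all the limits hold along every sequence of trajectories chosen from the $\mathcal E_n$.

Arguing by contradiction, it suffices to prove the eigenvalue bound along any subsequence of such trajectories with equilibria $\psi_n$ satisfying $d_n(\psi_n)\to0$, with a constant $c$ independent of the subsequence. The rest of the proof is deterministic.

Choose $z_1<z_2$ strictly between the two sides of U. Choose $R_0$ larger than the operator norms of $D_n$, $D(y)$ and $L(y,\kappa)$. The eigenvalues of $\nabla H$ in $\Omega$ are the zeros of $\det(I-(z+D_n)^{-1}S_n)$. We shall compare this matrix with one built from Toeplitz blocks with frozen coefficients, as in the theory of locally Toeplitz sequences [17]. All estimates are locally uniform in $z\in\Omega$.

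*Step 1: the transition coordinates.* If $A$ is estimated, rescale its coordinates by $\sqrt n$. By Lemma 2.1 i), the entries of $S_n$ in the additional columns, rows and corner are then bounded respectively by
$$Cn^{-1/2}\sum_kK_{sk}w_{ki}|Y_k-\theta_{si}|,\qquad Cn^{-1/2}w_{li}|\ell(Y_l-\theta_{li})|,\qquad C.$$
By Lemma A.1, their total Hilbert–Schmidt norm is $O(1)$.

*Step 2: replacing $\psi_n$ by the truth.* Give the triple of time indices $(s,k,l)$ the mass
$$\omega(s,k,l)=\frac{\rho^{|k-l|}}{n^2h}\,\mathbb 1_{\{|y_s-y_k|\le h\}}.$$
Each of the three marginals of $\omega$ gives mass at most $C/n$ to an index. For an $m\times m$ matrix function $f$ vanishing off the support of $\omega$, define the block matrix
$$W[f]_{sl}=\frac1{nh}\sum_k\rho^{|k-l|}f(s,k,l).$$
Cauchy–Schwarz in $k$ gives
$$h\|W[f]\|_2^2\le C\int\|f\|_2^2\,d\omega.\tag{A.2}$$
The $\theta$ block of $(z+D_n)^{-1}S_n$ is $W[f_n]$, where
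$$f_n(s,k,l)_{ij}=K\Big(\frac{y_s-y_k}h\Big)\frac{(Y_k-\theta_{si})\,\rho^{-|k-l|}\Gamma_{ki,lj}\,\ell(Y_l-\theta_{lj})}{z+(D_n)_{si}}.$$

For each $q$, cut $[-q,q]$ into finitely many intervals of length at most $1/q$ on which $D$ and $M$ oscillate by less than $1/q$. A *cell* $Q$ is the union of the bins contained in one such interval, and $y_Q$ is the midpoint of that interval. Let $b_k$ be the index of the bin containing $y_k$, and put $K_q(j)=K(j/q)/\sum_{j'\in\mathbb Z}K(j'/q)$. Define
$$f_{n,q}(s,k,l)_{ij}=qK_q(b_s-b_k)\,\frac{e_{ki}\,\rho^{-|k-l|}\bar\Gamma_{ki,lj}\,\ell(e_{lj})}{z+D_{ii}(y_Q)}$$
when the following three conditions hold, and $f_{n,q}=0$ otherwise:

- $y_s$ and $y_k$ lie in the same cell $Q$;
- $y_l$ lies in some cell;
- either $k=l$ or $\max\{|k-l|,|Y_k|,|Y_l|\}\le q$.

We claim that
$$\lim_{q\to\infty}\limsup_{n\to\infty}\int\|f_n-f_{n,q}\|_2^2\,d\omega=0.\tag{A.3}$$
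By Lemmas 2.1 i), 2.3 i) and A.1, both functions are bounded in $L^{5/2}(\omega)$, uniformly in $n$ and $q$. So it suffices to check convergence in $\omega$-measure in the same iterated limit. We check it factor by factor.

- The discarded triples have vanishing mass, by the marginal bounds, Lemma 2.3 i) and the factor $\rho^{|k-l|}$.
- The two kernel factors differ by a quantity tending to zero uniformly as $q\to\infty$.
- The differences $\theta_{si}-r_i(y_k)$ and $\theta_{lj}-r_j(y_l)$ tend to zero in measure, since $d_n(\psi_n)\to0$ and $r$ is continuous.
- Fix the lag $k-l$. Up to $O(\rho^T)$, the quantities $w_{ki}$ and $\Gamma_{ki,lj}$ are continuous functions of $A'$ and of the observations and fitted values within distance $T$ of the time interval between $k$ and $l$. Hence $w-\bar w$ and $\Gamma-\bar\Gamma$ tend to zero in measure.
- It follows that $(D_n)_{si}$ differs in mean over $s$ by a vanishing amount from $\sum_bK_q(b_s-b)\mathcal H_q[\bar w_{\cdot i}](I_b)$. By Lemma 2.3 ii) and the uniform continuity of $D$, this is close in measure to $D_{ii}(y_s)$.

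This proves (A.3).

*Step 3: averaging within bins.* Let $P$ be the orthogonal projection onto the vectors that are constant on each bin of a cell and zero outside the cells. Then $W[f_{n,q}]=PW[f_{n,q}]$. Let $N_b$ be the number of design points in $I_b$. In the basis of normalized bin indicators, the terms $k=l$ contribute to the $(b,b')$ block of $PW[f_{n,q}]P$ the quantity
$$\sqrt{N_b/N_{b'}}\;K_q(b-b')\,(z+D(y_Q))^{-1}\,\mathcal H_q[g](I_{b'})\tag{A.4}$$
if both bins lie in $Q$, and zero if they lie in different cells.

Let $\mathsf K_Q=(K_q(b-b'))_{I_b,I_{b'}\subset Q}$, and define on the range of $P$
$$Z^0_{n,q}=\bigoplus_Q\mathsf K_Q\otimes(z+D(y_Q))^{-1}M(y_Q).$$
Extend this matrix by zero to the other coordinates. Since $\sum_jK_q(j)^2\le C/q$ and $M\in L^2(\mathbb R)$, we have $h\|Z^0_{n,q}\|_2^2\le C$ uniformly in $q$.

For fixed $q$, Lemma 2.3 i) shows that the ratios $N_b/N_{b'}$ are bounded and tend to one uniformly over $|b-b'|\le q$. By Lemmas 2.2 and 2.3 ii), $\mathcal H_q[g]\to M$ in $L^2$. So $h$ times the squared Hilbert–Schmidt distance between (A.4) and $Z^0_{n,q}$ has upper limit at most
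$$C\sum_Q\int_Q\|M(y)-M(y_Q)\|_2^2\,dy\le C/q.$$

The terms $k\ne l$ contribute to the $(b,b')$ block at most
$$\frac{C_q}{nh}\sum_{0<|j|\le q}\#\{l:\ b_l=b',\ |b_{l+j}-b|<q\}.$$
The sum of the squares over $(b,b')$ is at most $C_q(nh)^{-2}$ times a finite sum of the pair counts in Lemma 2.3 iii). It is therefore $o(1/h)$. We conclude that
$$\lim_{q\to\infty}\limsup_{n\to\infty}\,h\|PW[f_{n,q}]P-Z^0_{n,q}\|_2^2=0.\tag{A.5}$$

*Step 4: a change of basis.* Put $T_\tau=P+\tau(I-P)$ on the $\theta$ coordinates, with $0<\tau\le1$, and let $T_\tau$ be the identity on the transition coordinates. Then
$$T_\tau^{-1}W[f_{n,q}]T_\tau=PW[f_{n,q}]P+\tau PW[f_{n,q}](I-P).$$
Conjugation by $T_\tau$ increases Hilbert–Schmidt norms by a factor at most $1/\tau$. Let $q=q_n\to\infty$ and then $\tau=\tau_n\to0$ slowly enough, and set
$$Z_n=T_\tau^{-1}(z+D_n)^{-1}S_nT_\tau,\qquad Z_n^0=Z^0_{n,q_n}.$$
Step 1 and (A.2), (A.3), (A.5) give $h\|Z_n-Z_n^0\|_2^2\to0$.

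*Step 5: counting zeros.* Each $\mathsf K_Q$ is symmetric, with eigenvalues $\kappa\in[-1,1]$. An orthogonal change of basis splits $I-Z_n^0$ into an identity block and the blocks
$$(z+D(y_Q))^{-1}\big(z-L(y_Q,\kappa)\big).$$
By U, the real matrix $L(y,\kappa)$ has at most one eigenvalue with real part above $z_1$, and that eigenvalue is therefore real. So its spectrum avoids $\Omega'$. Cramer's rule gives the bound on the inverse required in Lemma A.2.

By continuity, there are an interval $I$ and an integer $N$ such that $\lambda_1(L(y,\kappa))\ge z_2$ for $y\in I$ and $1-1/N\le\kappa\le1$. In a cell $Q$, consider the indicators of runs of $Nq$ bins separated by gaps of $q$ bins. They are orthogonal both for the usual inner product and for the form $\mathsf K_Q$, and each has Rayleigh quotient at least $1-1/N$. By the min-max principle, $\mathsf K_Q$ has at least $|Q|/((N+1)h)-1$ eigenvalues in $[1-1/N,1]$.

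We may take $q_n$ so slow that the number of cells is $o(1/h)$. Summing over the cells in $I$ shows that $\det(I-Z_n^0)$ has at least $|I|/(2(N+1)h)$ zeros in $[z_2,R_0]$ for large $n$. Lemma A.2 completes the proof. ∎

### Proof of Corollary 3.1

Assume a)–c). On the event of convergence to a limit with a positive matrix, the $\gamma_t$-weighted time averages of $\mathbb 1_i(X_k^t)$ converge almost surely to the limiting weights $w_{ki}$. Summing (3.1) and dividing by the sum of the gains gives, for every $y$,
$$\sum_kK\Big(\frac{y-y_k}h\Big)w_{ki}\big(Y_k-\hat r_{n,i}(y)\big)=0.\tag{A.6}$$

Fix $q$ and $N$, and work on the event $\sup_{|y|\le q+1}|\hat r_n(y)|\le N$. Lemma 2.1 iii) gives $w_{ki}\ge c\,\mathbb 1_{\{|Y_k|\le1\}}$ whenever $|y_k|\le q+1$. Apply Lemma 2.3 to this indicator, with sufficiently fine bins. It follows that $(D_n)_{si}\ge c'$ for all but $o_{\mathbb P}(n)$ of the indices $s$ with $|y_s|\le q$.

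For these $s$, and for $|y-y_s|\le\eta h$ with $\eta\le1$, subtract the equations (A.6) at $y$ and $y_s$. With $\omega_K$ the modulus of continuity of $K$, we get
$$c'|\hat r_{n,i}(y_s)-\hat r_{n,i}(y)|\le\frac{\omega_K(\eta)}{nh}\sum_{k:\,|y_k-y_s|\le2h}(N+|Y_k|).$$
Averaging over $y$ and then over $s$, and using Lemma 2.3 i), gives
$$\frac1n\sum_{|y_s|\le q}|\hat r_n(y_s)-r(y_s)|\le C\omega_K(\eta)+C_\eta\int_{-q-1}^{q+1}|\hat r_n-r|\,dy+o_{\mathbb P}(1).$$
The integral tends to zero in probability, by c) and bounded convergence. Let $\eta\to0$, then $N\to\infty$, then $q\to\infty$. We obtain $d_n(\hat r_n,\hat A_n)\to0$ in probability, which contradicts Theorem 3.1. ∎

### Proof of Proposition 3.2

It suffices to show that $\lambda_1(-J(y))\le0$, and by continuity it suffices to do so for almost every $y$. Work conditionally on $Y_0=y$ and put $\alpha_i=\bar w_{1i}e_{1i}$. In case i), $J(y)$ is a positive multiple of $\mathbb E\alpha\alpha^{\mathsf T}\succeq0$.

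In case ii), let $\epsilon$ bound the two norms in the statement, and put $\varrho_i=\varrho(e_{1i})$. The matrix $B=J(y)/p(y)=(\mathbb E\alpha_i\alpha_j\varrho_j)_{i,j}$ has nonnegative trace, so we need only show that $\det B\ge0$.

Put $\delta=r_1(y)-r_2(y)$ and $\delta_1=\min\{1,|\delta|\}$, so that $|\varrho_1-\varrho_2|\le2\epsilon\delta_1$. Let tildes denote an independent copy, let $W=\alpha_1\tilde\alpha_2-\alpha_2\tilde\alpha_1$, and let $\|\cdot\|$ be the $L^2$ norm. Since $\|\alpha_1\|^2\le\mathbb Ee_1^2\le C$, the Cauchy–Binet formula gives
$$2\det B=\mathbb E\big[\varrho_1\tilde\varrho_2W^2+(\varrho_1\tilde\varrho_2-\varrho_2\tilde\varrho_1)\,\alpha_2\tilde\alpha_1W\big]\ge\|W\|\big((1-\epsilon)^2\|W\|-C\epsilon\delta_1\|\alpha_2\|\big).$$
Also $\|W\|=\sqrt2\,\|\alpha_2\|\inf_t\|\alpha_1-t\alpha_2\|$.

We may assume that $\pi_1=\mathbb P(X_1=1\mid Y_0=y)\ge1/2$. Since $\Phi$ is even, for all real $t$ and $s$,
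$$\mathbb E\big[(\alpha_1-t\alpha_2)\cos(se_{12})\big]=-\pi_1\sin(s\delta)\,\mathbb E[e_1\sin(se_1)].$$
Choose $s\in[1/2,1]$ with $|\sin(s\delta)|\ge c\delta_1$. As $\epsilon\to0$, the last expectation tends uniformly to its standard Gaussian value $se^{-s^2/2}$. Hence $\|W\|\ge c\delta_1\|\alpha_2\|$ with an absolute constant $c$, and $\det B\ge0$ for small $\epsilon$. ∎
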